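# Exact concentration of the tempered and standard Horseshoe posteriors in estimating a high-dimensional precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical horseshoe is a popular Bayesian method for estimating a sparse precision matrix. For $p>n$ and a half-Cauchy prior on the global scale, Mai (2024) gave a Rényi risk bound for the tempered posterior. That bound has an unspecified constant and diverges as the tempering parameter $\alpha$ tends to one. We determine the worst-case risk exactly to first order. Over matrices with $s$ edges and bounded spectrum, it equals $(1+o(1))\,s\log(p^2/s)/n$ for every $\alpha\in(0,1)$, whenever $s\log p=o(n)$. The same formula holds for the standard posterior, $\alpha=1$, when $s\to\infty$ and $s\log^3p=o(n)$. The standard posterior and its mean therefore attain the exact minimax Kullback–Leibler constant without knowing $s$, while tempering costs exactly a factor $1/\alpha$. For non-sparse truths, the tempered posterior satisfies an oracle inequality with leading constant $1+o(1)$ and the same divergence on both sides.

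## 1 Introduction

The zeros of a Gaussian precision matrix encode conditional independence, so estimating this matrix is the basic task of Gaussian graphical modelling. When the dimension $p$ exceeds the sample size $n$, one usually assumes that the number $s$ of edges is small. The graphical lasso (Friedman et al., 2008) and CLIME (Cai et al., 2011) are standard frequentist methods that exploit sparsity.

On the Bayesian side, Banerjee and Ghosal (2015) derived contraction rates for priors with point masses at zero. Li et al. (2019) avoided point masses by using the horseshoe prior of Carvalho et al. (2010), with a half-Cauchy prior on its global scale. Most of the subsequent theory concerns modifications of this method. Zhang et al. (2022) use a pseudo-likelihood and a fixed global scale. Sagar et al. (2024) obtain the squared Frobenius rate $(p+s)\log p/n$ for the standard posterior with unknown diagonal. They require $p<n$, a small fixed global scale, and a prior restricted to matrices with bounded spectrum.

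The closest work is Mai (2024), which keeps the full hierarchy, assumes a known diagonal and allows $p>n$. For $\alpha\in(0,1)$, its main theorem bounds the $\alpha$-Rényi risk of the tempered posterior by
$$C\,\frac{1+\alpha}{1-\alpha}\,\frac{s\log(p/s)}{n},$$
where $C$ depends on the spectral bound. The proof uses the prior-mass inequalities of Bhattacharya et al. (2019) and Alquier and Ridgway (2020), which say nothing at $\alpha=1$. A sharp oracle inequality is left there as an open question.

Exact constants for shrinkage priors are known in orthogonal models. Ghosh and Chakrabarti (2017) treat posterior means with a calibrated global scale, and Song (2020) treats posterior contraction for priors with very heavy tails. Wakayama (2026) proves sharp minimaxity of the fully Bayesian horseshoe mean. In those models the posterior factorises given the hyperparameters. For a precision matrix it does not, since the scores are dependent, the log-likelihood is not quadratic, and positive definiteness couples all entries.

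We work in Mai's model and improve its main theorem in three ways.

1. We replace the upper bound by an asymptotic equality with constant one, free of $\alpha$ and of the spectral bound. The equality also corrects the logarithm, which must be $\log(p^2/s)$.
2. We cover the standard posterior and show that it is asymptotically minimax, including the constant.
3. For $\alpha<1$, we prove an asymptotically sharp oracle inequality for non-sparse truths.

Section 2 describes the model and the method, and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem and method

*Notation.* We write $\mathcal K(P,R)$ for the Kullback–Leibler divergence. For $\beta\in(0,1)$, the Rényi divergence is $D_\beta(P,R)=(\beta-1)^{-1}\log\int(dP)^\beta(dR)^{1-\beta}$, and $D_1=\mathcal K$. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms, and $|\cdot|_0$ counts nonzero entries. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms.

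### 2.1 Model

The rows of $Y\in\mathbb R^{n\times p}$ are independent with law $P_{\Omega_0}=N(0,\Omega_0^{-1})$. As in Mai (2024), the diagonal of the precision matrix is known and equal to one. With $\hat\Sigma=Y^\top Y/n$, the likelihood is
$$\mathcal L(\Omega)\propto\det(\Omega)^{n/2}\exp\{-\tfrac n2\operatorname{tr}(\hat\Sigma\Omega)\}$$
for positive definite $\Omega$, and zero otherwise. Let $\mathcal S(s)$ be the set of positive definite matrices with unit diagonal and at most $s$ nonzero entries above the diagonal.

### 2.2 Method

The prior $\Pi_{HS}$ is the hierarchy
$$\omega_{ij}\mid\lambda_{ij},\tau\sim N(0,\lambda_{ij}^2\tau^2),\qquad\lambda_{ij}\sim{\rm Ca}_+(0,1),\qquad\tau\sim{\rm Ca}_+(0,1)\qquad(i<j),$$
where ${\rm Ca}_+(0,1)$ is the standard half-Cauchy law. For fixed $\alpha\in(0,1]$, define
$$\Pi_{n,\alpha}(d\Omega)\propto\mathcal L(\Omega)^\alpha\,\Pi_{HS}(d\Omega),\qquad\hat\Omega=\int\Omega\,\Pi_{n,\alpha}(d\Omega).$$
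The case $\alpha=1$ is the standard posterior.

## 3 Results

### 3.1 Exact risk of the tempered and standard posteriors

**Assumption 1 (Bounded spectrum).** The eigenvalues of $\Omega_0$ lie in $[\varepsilon_0^{-1},\varepsilon_0]$ for a fixed $\varepsilon_0>1$.

**Assumption 2 (Sparsity).** $\Omega_0\in\mathcal S(s)$.

**Assumption 3 (Growth).** We have $n\to\infty$, $p\ge n$ and $s\ge1$. Moreover, $s\log p=o(n)$ if $\alpha<1$, and $s\log^3p=o(n)$ if $\alpha=1$.

Let $\mathcal S(s,\varepsilon_0)$ be the class defined by Assumptions 1 and 2, and put
$$\varepsilon_n=\frac{s\log(p^2/s)}{n}.$$
For $\alpha<1$, the growth condition on $s$ only asks that $\varepsilon_n\to0$.

**Theorem 1.** *Let $\alpha\in(0,1]$ and let Assumption 3 hold. If $\alpha=1$, suppose also that $s\to\infty$. Then*
$$\sup_{\Omega_0\in\mathcal S(s,\varepsilon_0)}\mathbb E\int D_\alpha(P_\Omega,P_{\Omega_0})\,\Pi_{n,\alpha}(d\Omega)=(1+o(1))\,\varepsilon_n.$$
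*More generally, for the loss $D_\beta$ with fixed $\beta\in(0,1]$, the supremum is $(\beta/\alpha+o(1))\varepsilon_n$. If $\alpha=1$ and $s$ is not assumed to diverge, it is still $O(\varepsilon_n)$.*

**Corollary 3.1.** *Under the conditions of Theorem 1,*
$$\sup_{\mathcal S(s,\varepsilon_0)}\mathbb E\,\mathcal K(P_{\Omega_0},P_{\hat\Omega})=\frac{1+o(1)}{\alpha}\,\varepsilon_n,$$
*and, uniformly over the same class,*
$$\mathbb E\|\hat\Omega-\Omega_0\|_F^2\le\mathbb E\int\|\Omega-\Omega_0\|_F^2\,\Pi_{n,\alpha}(d\Omega)\le\frac{4\varepsilon_0^2+o(1)}{\alpha}\,\varepsilon_n.$$

As a benchmark, we record a routine adaptation of the lower bound for sparse normal means (Donoho et al., 1992; Johnstone, 2019, Chapter 8).

**Proposition 3.1.** *If $p\ge n$ and $s\log p=o(n)$, every positive definite estimator $\tilde\Omega$ satisfies*
$$\sup_{\mathcal S(s,\varepsilon_0)}\mathbb E\,\mathcal K(P_{\Omega_0},P_{\tilde\Omega})\ge(1-o(1))\,\varepsilon_n.$$

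Thus $\hat\Omega$ is asymptotically minimax for $\alpha=1$, and for no fixed $\alpha<1$.

### 3.2 Concentration rates

**Theorem 2.** *Under the conditions of Theorem 1, fix $\delta\in(0,1)$ and write $D_\alpha=D_\alpha(P_\Omega,P_{\Omega_0})$. Uniformly over $\mathcal S(s,\varepsilon_0)$,*
$$\mathbb P\Big[\int D_\alpha\,d\Pi_{n,\alpha}\le(1+\delta)\varepsilon_n\Big]\to1,\qquad\mathbb E\,\Pi_{n,\alpha}\{D_\alpha>(1+\delta)\varepsilon_n\}\to0.$$
*Conversely, $\mathbb E\,\Pi_{n,\alpha}\{D_\alpha<(1-\delta)\varepsilon_n\}\to0$ along some sequence $\Omega_0\in\mathcal S(s,\varepsilon_0)$.*

**Remark 1 (Outline of the proof).** We split a posterior draw into a *skeleton* with $k$ nonzero entries and a *remainder* that is almost orthogonal to the skeleton's error. There are so few skeletons that they cannot fit the noise. The posterior therefore selects one that nearly minimises its Rényi loss plus $k\log(p^2/s)/n$, and this minimum is at most $(1+o(1))\varepsilon_n$.

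For $\alpha<1$ the remainder is negligible. For $\alpha=1$ its loss is at most $k\log(p^2/s)/n$ to first order, which is the penalty already counted.

### 3.3 Result in the misspecified case

We now drop Assumption 2.

**Theorem 3.** *Let $\alpha\in(0,1)$ and $1\le s<n\le p$, and let Assumption 1 hold. Suppose that*
$$r_n:=\inf_{\Omega\in\mathcal S(s)}D_\alpha(P_\Omega,P_{\Omega_0})+\frac{s\log(p^2/s)}{n}\longrightarrow0.$$
*Then*
$$\mathbb E\int D_\alpha(P_\Omega,P_{\Omega_0})\,\Pi_{n,\alpha}(d\Omega)\le(1+o(1))\,r_n.$$

The posterior does not depend on $s$, so the bound can be minimised over $s$. The corresponding result of Mai (2024) has a Kullback–Leibler approximation term multiplied by $\alpha/(1-\alpha)$. Theorem 3 uses the same divergence on both sides, and by Theorem 1 its overall constant cannot be reduced. This answers the question of a sharp oracle inequality in asymptotic form.

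## 4 Examples

Both examples are analytic.

* **The logarithm.** Let $p=2n$, $s=\lfloor n/\log^2n\rfloor$ and $\alpha<1$. By Theorem 1 the worst-case risk is asymptotic to $s\log n/n$, whereas $s\log(p/s)/n\sim2s\log\log n/n$. So the rate stated in Mai (2024) cannot hold with a universal constant over the whole range $s<n<p$. The two rates have the same order when $s\le p^{1-c}$.
* **The tempering parameter.** For $\alpha=0.9$, $0.5$ and $0.1$, the worst-case Kullback–Leibler risk of $\hat\Omega$ is asymptotically $10/9$, $2$ and $10$ times the minimax risk. At $\alpha=0.9$, the factor $19C$ in the earlier Rényi bound is replaced by $1$.

## 5 Conclusion

We have found the first-order worst-case risk of the fully specified horseshoe posterior for every $\alpha\in(0,1]$. The results are asymptotic and assume a known diagonal. We do not know whether the condition $s\log^3p=o(n)$ at $\alpha=1$ can be relaxed to $s\log p=o(n)$, or whether Theorem 3 extends to $\alpha=1$.

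## Appendix A Proofs

### A.1 Preliminaries

Number the $d=p(p-1)/2$ pairs of nodes by $j=1,\dots,d$. Let $M(v)$ be the symmetric matrix with zero diagonal and off-diagonal entries $v\in\mathbb R^d$. Write
$$\Omega=I+M(\theta)/\sqrt n,\qquad\Delta=\theta-\theta_0,\qquad t=\sqrt n\,\tau,\qquad L=\log(d/s),\qquad b=\sqrt{2L}.$$
Then $\log p\le L\le2\log p$ and $n\varepsilon_n\sim sL$. Let $\Pi$ be the joint prior of $(t,\theta)$ and $\pi_t$ the prior of $\theta$ given $t$. We also write $\Pi_{n,\alpha}$ for the joint posterior.

**Setting.** Lemmas 1–5 concern an arbitrary sequence of truths satisfying Assumptions 1 and 3, together with matrices $\Omega_*\in\mathcal S(s)$ such that $|\theta_*-\theta_0|^2\le CsL$. When $\alpha=1$ we require $\Omega_*=\Omega_0$. Let $S$ be the support of $\theta_*$.

Constants $c,C$ do not depend on $n,p,s$, and inequalities are asserted for large $n$. All $o(\cdot)$ bounds are deterministic and uniform in the variables being summed or integrated.

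**The likelihood.** Put $\Sigma_0=\Omega_0^{-1}$, $X_v=\Sigma_0^{1/2}M(v)\Sigma_0^{1/2}/\sqrt n$ and $\varphi(x)=x-\log(1+x)$. Let $Z\in\mathbb R^d$ collect the off-diagonal entries of $\sqrt n(\Sigma_0-\hat\Sigma)$. The log-likelihood ratio of $\theta_0+v$ to $\theta_0$ is
$$\ell(v)=\langle Z,v\rangle-\Phi(v),\qquad\Phi(v)=\tfrac n2\operatorname{tr}\varphi(X_v),$$
with $\Phi(v)=\infty$ unless $I+X_v\succ0$. Thus $\Phi(\Delta)=n\mathcal K(P_{\Omega_0},P_\Omega)$. When $\Phi(v)<\infty$,
$$\mathbb Ee^{\langle Z,v\rangle}=e^{\Phi(v)},\qquad\mathbb Ee^{\alpha\ell(v)}=e^{\Phi(\alpha v)-\alpha\Phi(v)}\le1.\tag{1}$$

Let $q(v)=\frac n4\|X_v\|_F^2=\frac12v^\top Hv$. The eigenvalues of $H$ lie in $[\varepsilon_0^{-2},\varepsilon_0^2]$. Since $x^\top\nabla^2\Phi(v)x=\frac n2\operatorname{tr}[\{(I+X_v)^{-1}X_x\}^2]$,
$$\|\nabla^2\Phi(v)-H\|_{\rm op}\le C|v|/\sqrt n\qquad(|v|\le c\sqrt n).\tag{2}$$
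Also $D_\beta:=D_\beta(P_\Omega,P_{\Omega_0})=\frac12\operatorname{tr}\varphi_\beta(X_\Delta)$, where $\varphi_\beta(0)=0$ and $\varphi_\beta'(x)=\beta x/\{(1+x)(1+\beta x)\}$. Hence
$$\begin{gathered}\min\{\Phi(\Delta),nD_\beta\}\ge c\min(|\Delta|^2,n),\\ \Phi(\Delta)\sim q(\Delta)\ \text{ and }\ nD_\beta\sim\beta q(\Delta)\quad\text{if }|\Delta|^2=o(n).\end{gathered}\tag{3}$$

By (1) and Chernoff's inequality, for a suitable $C_0\ge1$ the event
$$G=\{|Z|_\infty\le C_0b,\ \ \ell(\theta_*-\theta_0)\ge-C_0sL\}$$
has probability at least $1-p^{-10}$. On $G$, for $|v|,|v'|\le c\sqrt n$,
$$|\ell(v)-\ell(v')|\le C_0b|v-v'|_1+C(|v|+|v'|)\,|v-v'|.\tag{4}$$

**The prior.** The density of $t$ is of order $n^{-1/2}$ on $(0,1]$. Under $\pi_t$ the coordinates are independent with density $h_t(x)=\mathbb E[t|N|/\{\pi(x^2+t^2N^2)\}]$, where $N$ is standard normal. With $a=t\sqrt{2/\pi^3}$,
$$\Big(1-\frac{2t^2}{x^2}\Big)\frac a{x^2}\le h_t(x)\le\frac a{x^2},\qquad h_t(x)\ge\frac{ct}{t^2+x^2}.\tag{5}$$
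Let $f$ be a fixed function with $|e^{f(y)}-1|\le C\min(y^2,1)$. By (5) and dominated convergence, uniformly in $t\le1$,
$$\int e^{f(x/b)}h_t(x)\,dx=1+\frac ab\{\mathcal I(f)+o(1)\},\qquad\mathcal I(f)=\int_{\mathbb R}\frac{e^{f(y)}-1}{y^2}\,dy.\tag{6}$$

Finally, $v^{[r]}$ denotes $v$ with its coordinates clipped to $[-r,r]$. We put $\Psi_r(v)=\langle v,v^{[r]}\rangle=\sum_j\min(v_j^2,r|v_j|)$, so that $|v^{[r]}|^2\le\Psi_r(v)$.

### A.2 Localisation

Call a set $\mathcal B$ *negligible* if $\mathbb E\,\Pi_{n,\alpha}(\mathcal B)\le Cp^{-10}$.

**Lemma 1.** *Let $\bar t=sL^2/d$. For a large constant $C_1$, let $R=C_1sL$ if $\alpha<1$ and $R=C_1sL^2$ if $\alpha=1$. Then $\{t>\bar t\}\cup\{|\theta-\theta_*|^2>R\}$ is negligible.*

We take $C_1$ large enough that $R\ge|\theta_*-\theta_0|^2$ and $R\ge2sL/\alpha$. In both cases,
$$R\le sL^3,\qquad R=o(n),\qquad R^2/n=o(sL).\tag{7}$$

*Proof.* We start with the usual lower bound on $\mathcal N=\int e^{\alpha\ell(\Delta)}d\Pi$. By (5) and $|\theta_*|_\infty\le\sqrt n$, the set $\{p^{-6}\le t\le2p^{-6},\ |\theta-\theta_*|_\infty\le p^{-3}\}$ has prior mass at least $p^{-Cs}$. So (4) gives $\mathcal N\ge e^{-C_2sL}$ on $G$. Therefore $\mathcal B$ is negligible whenever
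$$\mathbb E\,1_G\int_{\mathcal B}e^{\alpha\ell(\Delta)}d\Pi\le e^{-(C_2+10)sL}.\tag{8}$$
By (1), it suffices that $\Pi(\mathcal B\cap\{\Omega\succ0\})$ satisfy this bound.

*The case $\alpha<1$.* Since $\mathbb Ee^{\alpha\ell(\Delta)}=e^{-(1-\alpha)nD_\alpha}$, (3) and (8) dispose of $\{|\theta-\theta_*|^2>R\}$. For $t>\bar t$, the number of $j\notin S$ with $|\theta_j|>1$ is binomial under $\pi_t$, with mean at least $csL^2$. Hence $\pi_t(|\theta-\theta_*|^2\le R)\le e^{-csL^2}$, and (8) applies again.

*The case $\alpha=1$.* Positive definiteness forces all $|\omega_{ij}|<1$. Given $\tau$, this has prior probability at most $e^{-cd\min(\tau,1)}$. We may therefore assume $t\le t_1:=CsL\sqrt n/d=o(1)$.

Put $C_3=C_0+\varepsilon_0^2$, $B=16\varepsilon_0^2C_3$ and $\zeta_j=\min(|\theta_j|,Bb)$. By (5), each row sum of $M(\zeta)$ has $\pi_t$-mean at most $Cpt_1L$. Bounding the operator norm by the largest row sum, and using exponential moments at scale $Bb$, gives
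$$\int\|M(\zeta)\|_{\rm op}\,d\pi_t\le Bb\log p+Cpt_1L=o(\sqrt n).$$
A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Theorem 6.10). So $\|M(\zeta)\|_{\rm op}>\sqrt n/(4\varepsilon_0)$ has $\pi_t$-probability at most $e^{-cn/L}$, and this set is negligible.

Let $\Theta'$ be its complement within $\{\Omega\succ0\}$, and fix $\theta\in\Theta'$. The coordinates in $S$ add at most $Bb\sqrt{2s}$ to the norm. Hence $\|M(\Delta^{[r]})\|_{\rm op}\le\sqrt n/(2\varepsilon_0)$ for all $r\le Bb$. This has two consequences.

First, $\Phi(\Delta^{[b]})\le\varepsilon_0^2\Psi_b(\Delta)$, because $\varphi(x)\le x^2$ for $|x|\le1/2$. On $G$ we also have $\langle Z,\Delta-\Delta^{[b]}\rangle\le C_0\Psi_b(\Delta)$. By (1),
$$\mathbb E\,1_Ge^{\ell(\Delta)}\le\exp\{C_3\Psi_b(\Delta)-\Phi(\Delta)\}.$$

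Second, $\varphi(x)\ge xy-y^2$ for $|y|\le1/2$. Working in an eigenbasis of $X_\Delta$, we get $\operatorname{tr}\varphi(X_\Delta)\ge\operatorname{tr}(X_\Delta U)-\|U\|_F^2$ for symmetric $U$ with $\|U\|_{\rm op}\le1/2$. The choice $U=\Omega_0^{1/2}M(\Delta^{[Bb]})\Omega_0^{1/2}/(2\varepsilon_0^2\sqrt n)$ yields $\Phi(\Delta)\ge\Psi_{Bb}(\Delta)/(4\varepsilon_0^2)$.

Together, these give
$$\mathbb E\,1_Ge^{\ell(\Delta)}\le\exp\Big\{-\tfrac12\Phi(\Delta)+b^2\sum_jf(\Delta_j/b)\Big\},\qquad f(y)=C_3\min(y^2,|y|)-\frac{\min(y^2,B|y|)}{8\varepsilon_0^2}.$$
The left side is at most one, so we may multiply the exponent by $\gamma/b^2$ for any fixed $\gamma\in(0,1)$.

The function $f$ is bounded above and equals $-C_3|y|$ for $|y|\ge B$. By monotone convergence, $\gamma^{-1}\mathcal I(\gamma f)\to\int f(y)y^{-2}dy=-\infty$ as $\gamma\downarrow0$. Fix $\gamma$ with $\mathcal I(\gamma f)<0$. Applying (6) to the coordinates outside $S$ gives
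$$\mathbb E\,1_G\int_{\Theta'}e^{\ell(\Delta)+\gamma\Phi(\Delta)/(2b^2)}d\pi_t\le e^{Cs-cdt/b}.$$
By (8), the sets $\{t>\bar t\}$ and $\{\Phi(\Delta)>CsL^2\}$ are negligible for large $C$. Now use (3). ∎

**Lemma 2.** *Let $\mathcal D$ be any of $D_\beta$, $\mathcal K(P_{\Omega_0},P_\Omega)$ and $\|\Omega-\Omega_0\|_F^2$. Then $\mathbb E\int\mathcal D^2d\Pi_{n,\alpha}\le Cp^4$.*

*Proof.* The Frobenius loss is at most $4p^2$. The other losses are bounded by the symmetrised Kullback–Leibler divergence, hence by $\varepsilon_0p/\lambda_{\min}(\Omega)$.

Let $\gamma=1/(p+\operatorname{tr}\hat\Sigma)$ and $\Omega_\gamma=(1-\gamma)\Omega+\gamma I$. Then
$$\det\Omega_\gamma\ge(1-\gamma)^{p-1}\frac{\gamma\det\Omega}{\lambda_{\min}(\Omega)},\qquad\operatorname{tr}(\hat\Sigma\Omega_\gamma)\le\operatorname{tr}(\hat\Sigma\Omega)+1.$$
So $\mathcal L(\Omega_\gamma)\ge\mathcal L(\Omega)\{\gamma/(e^2\lambda_{\min}(\Omega))\}^{n/2}$. The image of $\Pi$ under $(t,\theta)\mapsto(1-\gamma)(t,\theta)$ is at most $2\Pi$, since the density of $t$ is decreasing. Hence
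$$\int\{\gamma/(e^2\lambda_{\min}(\Omega))\}^{\alpha n/2}d\Pi_{n,\alpha}\le2.$$
Jensen's inequality gives $\int\lambda_{\min}^{-2}d\Pi_{n,\alpha}\le C(p+\operatorname{tr}\hat\Sigma)^2$, whose expectation is at most $Cp^2$. ∎

### A.3 The skeleton of a posterior draw

Let $\eta=L^{-24}$, and let $[\theta]$ round each coordinate towards zero onto $\eta\mathbb Z$. Start from $T_0=S$. Given $T_i$, let $z^i$ equal $[\theta]$ on $T_i$ and zero elsewhere, and put
$$T_{i+1}=T_i\cup\{j:|(H(z^i-\theta_0))_j|>L^{-5}\}.$$
Stop at the first $i\ge1$ with $|z^i-z^{i-1}|^2\le sL^{-5}$. This stopping rule is the energy-increment device of regularity lemmas (Frieze and Kannan, 1999). At the stopping time define
$$T=T_i,\qquad z=z^i,\qquad k=|z|_0,\qquad u=z-\theta_0,\qquad\xi=\theta\,1_{T^c}.$$
We call $z$ the skeleton and $\xi$ the remainder.

The procedure reads only the values of $[\theta]$ on $T$, so it runs identically on the input $z$. Thus $z$ determines the whole run, and the vectors with skeleton $z$ form the cell
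$$\mathcal C_z=\{\theta:[\theta_j]=z_j\text{ for all }j\in T\}.$$
Distinct cells are disjoint. Under $\pi_t$ conditioned on a cell, the coordinates outside $T$ remain independent with density $h_t$.

Let $\mathcal Z$ be the set of skeletons of vectors with $|\theta-\theta_*|^2\le R$. For such vectors, $|\xi|^2\le R$, $|z^i-\theta_*|\le2\sqrt R$ and $|z^i-\theta_0|\le3\sqrt R$. The increments $z^i-z^{i-1}$ have disjoint supports and total squared norm at most $R$. So there are at most $L^8+1$ steps. Each adds at most $CRL^{10}$ indices, whence $|T|\le sL^{22}$.

Call a vector $x$ *small* if $|x|_\infty\le\eta$ and $|x|_1\le sL^{-2}$. Every vector supported on $T$ with $|x|_\infty\le\eta$ is small. By (4), for $|v|^2\le CR$ and small $x$,
$$|q(v+x)-q(v)|\le s/L,\qquad|\ell(v+x)-\ell(v)|\le s/L\ \text{ on }G.\tag{9}$$

**Lemma 3.**

*(i) For some $C_4$, $\sum_{z\in\mathcal Z}L^{-C_4(s+k)}\le L^{-10}$.*

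*(ii) Put $V(z)=\prod_{z_j\ne0}\eta/\{|z_j|(|z_j|+\eta)\}$ and $V_*=\prod_j(1+\theta_{*j}^2)^{-1}$. For $z\in\mathcal Z$ and $t\le\bar t$,*
$$\pi_t(\mathcal C_z)=e^{O(s/L)}a^kV(z),\qquad|\log(V(z)/V_*)|\le C(s+k)\log L.$$

*(iii) For some $C_5$, the complement of*
$$\mathcal G=\{t\le\bar t,\ |\theta-\theta_*|^2\le R,\ |u^\top H\xi|\le C_5s/L\}$$
*is negligible.*

*Proof.* (i) List the integers $(z_j-[\theta_{*j}])/\eta$, $j\in T$, in order of discovery, breaking ties by index. Pad the list with zeros to length $J=\lfloor sL^{52}\rfloor$. Replaying the procedure recovers $z$ from the list.

The list has at most $s+k$ nonzero entries and $\ell_1$ norm at most $9R/\eta^2\le J$. The number of such lists with $m$ nonzero entries is at most $2^m\binom Jm^2\le e^{2s}(2eL^{52})^{2m}$. So at most $L^{C(s+k)}$ skeletons have a given $k$, and (i) follows.

(ii) Integrate (5) over each coordinate of the cell. The total logarithmic error is $O(|T|\bar t/\eta)=O(s/L)$, since $\bar t=L^2e^{-L}$.

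Each factor of $V(z)$, multiplied by $1+z_j^2$, lies in $[\eta/2,2/\eta]$. Also
$$\Big|\log\frac{1+z_j^2}{1+\theta_{*j}^2}\Big|\le\log\{2+2(z_j-\theta_{*j})^2\}.$$
By concavity, the sum over the at most $s+k$ relevant indices is at most $(s+k)\log(2+8R/s)$.

(iii) By Lemma 1 we may assume the first two conditions. With $i$ the stopping time, put $y=H(z^{i-1}-\theta_0)$. Then $|y_j|\le L^{-5}$ outside $T$, and
$$|u^\top H\xi-\langle y,\xi\rangle|\le C\sqrt{sL^{-5}R}\le Cs/L.$$
Coordinates with $|\xi_j|>1$ contribute at most $L^{-5}R\le s/L$ to $|\langle y,\xi\rangle|$. Given $t$ and the cell, symmetry and (5) give
$$\int\exp\Big\{\pm L^5\sum_jy_j\xi_j1_{\{|\xi_j|\le1\}}\Big\}\pi_t(d\xi)\le\exp(2aL^{10}|y|^2)\le e^s.$$
So the remaining sum exceeds $s/L$ in absolute value with prior probability at most $2e^{s-sL^4}$. Apply (8). ∎

We have $\Phi(u+\xi)-\Phi(u)-\Phi(\xi)=\int_0^1\!\int_0^1u^\top\nabla^2\Phi(ru+r'\xi)\,\xi\,dr\,dr'$. Hence (2) and (9) give, on $\mathcal G$,
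$$q(\Delta)=q(u)+q(\xi)+O(s/L),\tag{10}$$
and, if $G$ also occurs,
$$\ell(\Delta)=\ell(u)+\ell(\xi)+O\big\{s/L+|u||\xi|(|u|+|\xi|)/\sqrt n\big\}.\tag{11}$$

Define $F(z)=\alpha q(u)+kL$ and $F_*=\min_{\mathcal Z}F$. Since $[\theta_*]\in\mathcal Z$,
$$F_*\le\alpha q(\theta_*-\theta_0)+|S|L+o(sL)\le CsL.\tag{12}$$

**Lemma 4.** *There is a sequence $\delta_n\to0$ such that*
$$\mathcal G_1=\mathcal G\cap\{F(z)-F_*+(1-\alpha)q(\xi)\le\delta_nsL\}$$
*satisfies $\mathbb E\,\Pi_{n,\alpha}(\mathcal G_1^c)\le CL^{-10}$. Moreover, $\mathbb E\int_{\mathcal G_1^c}\mathcal D\,d\Pi_{n,\alpha}=o(\varepsilon_n)$ for each loss in Lemma 2.*

*Proof.* Apply (1) at $\pm L^{-1/2}u$, and take a union bound using Lemma 3(i). On an event $G_1$ of probability at least $1-2L^{-10}$,
$$|\langle Z,u\rangle|\le CL^{-1/2}|u|^2+C_4(s+k)L^{1/2}\log L\qquad\text{for all }z\in\mathcal Z.$$
Write $o_z$ for terms that are $o(F(z)+sL)$. These include $(s+k)\log L$ and, by (7), the error in (11). On $G_1$ we have $\alpha\ell(u)-kL=-F(z)+o_z$. Put $Q=n^{-1/2}e^{-L}V_*$.

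To bound $\mathcal N$ from below, restrict to the cell of a minimiser of $F$ and to $t\in[t_0,2t_0]$, where $t_0=sL^{-25}/d$. By (5), the event $|\xi|_\infty\le\eta$ has probability at least $e^{-s}$. Given this event, the mean of $|\xi|_1$ is at most $CsL^{-24}$. So $\xi$ is small with probability at least $e^{-s}/2$. Now (9) and Lemma 3(ii) give
$$\mathcal N\ge Qe^{-F_*-o(sL)}\qquad\text{on }G\cap G_1.$$

Let $\gamma=\alpha(1-\alpha)/2$. By (1) and (3), $\mathbb Ee^{\alpha\ell(\xi)+\gamma q(\xi)}\le1$ when $|\xi|^2\le R$. So (11) and Lemma 3(ii) give
$$\mathbb E\,1_{G\cap G_1}\int_{\mathcal G\cap\mathcal C_z}e^{\alpha\ell(\Delta)+\gamma q(\xi)}d\Pi\le Qe^{-F(z)+o_z}.$$
The factor $Q$ cancels in the posterior. Using (12) and Lemma 3(i),
$$\mathbb E\,1_{G\cap G_1}\int_{\mathcal G}e^{(F(z)-F_*)/2+\gamma q(\xi)}d\Pi_{n,\alpha}\le\sum_{z\in\mathcal Z}e^{-(F(z)-F_*)/2+o_z}\le e^{o(sL)}.$$
Markov's inequality proves the first claim, provided $\delta_n\to0$ slowly enough.

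On $\mathcal G$ the losses are at most $CR/n$. By Lemma 2 and Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cp^{-3}$. The total contribution of $\mathcal G_1^c$ is thus at most $CL^{-10}R/n+Cp^{-3}=o(\varepsilon_n)$. ∎

### A.4 The remainder under the standard posterior

**Lemma 5.** *Let $\alpha=1$. For every fixed $\lambda\in(0,1/4]$,*
$$\mathbb E\int_{\mathcal G_1}\big(q(\xi)/L-k\big)_+\,d\Pi_{n,1}\le C\lambda s+o(s)+C_\lambda,$$
*where $C$ does not depend on $\lambda$.*

The proof weighs the gain from a larger global scale at the $k$ skeleton entries against its cost at the other coordinates. This balance is familiar in orthogonal models (van der Pas et al., 2017; Wakayama, 2026).

*Proof.* On $\mathcal G_1$ the skeleton lies in $\mathcal Z_1=\{z\in\mathcal Z:F(z)\le2sL\}$, so $k\le2s$ and $|u|^2\le CsL$. Reparametrise the global scale by $\kappa=2da/b$.

Let $\mathcal F$ be the set of pairs whose two nodes are both isolated in the true graph. Then $|\mathcal F^c|\le2sp=o(d/L^3)$. For $j\in\mathcal F$, the $j$th row of $H$ is that of the identity. Scores indexed by disjoint pairs in $\mathcal F$ are independent. For distinct $j,j'\in\mathcal F$ and $|x|,|y|\le b+1$, (1) and (2) give
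$$\mathbb Ee^{xZ_j}=(1-x^2/n)^{-n/2}\ge e^{x^2/2},\qquad\mathbb Ee^{xZ_j+yZ_{j'}}\le2e^{(x^2+y^2)/2}.\tag{13}$$

**Step 1: an upper bound.** Let $G_2=\{\sum_{j\in\mathcal F}(|Z_j|-b-1)_+^2\le s\}$. Using $x_+^2\le e^{(b+1)x}$, (13) and Markov's inequality, we get $\mathbb P(G_2^c)\le4e^{-b}$. Put $\mu=1-\lambda-\lambda^2$. For any deterministic $\lambda_n\to\lambda$, define the integral over $\mathbb R^d$
$$W_t=\int_{|v|^2\le2R}e^{\ell(v)+\lambda_nq(v)/L}\,\pi_t(dv).$$
We claim that
$$\mathbb E\,1_{G\cap G_2}W_t\le e^{o(s)-\mu\kappa}\qquad(t\le\bar t).\tag{14}$$

Let $w=v^{[b+1]}$ and $x=v-w$. Then $\ell(v)=\ell(w)+\langle Z,x\rangle-q(v)+q(w)+o(|v|^2)$. For $j\in\mathcal F$,
$$Z_jx_j-\tfrac12(v_j^2-w_j^2)\le(|Z_j|-b-1)_+^2-\tfrac14x_j^2.$$
Using $G$ on $\mathcal F^c$ and $\mathbb Ee^{\ell(w)}=1$, we obtain
$$\mathbb E\,1_{G\cap G_2}e^{\ell(v)}\le\exp\Big\{s+o(|v|^2)-\tfrac14\sum_{\mathcal F}(|v_j|-b-1)_+^2+\sum_{\mathcal F^c}\big(C\min(v_j^2,b|v_j|)-cv_j^2\big)\Big\}.$$
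The left side is at most one, so we may multiply the exponent by $A/b^2$ for a large fixed $A$. Then add $\lambda_nq(v)/L$. For any fixed $\delta>0$, the result is at most $As/b^2+\sum_{\mathcal F}f_1(v_j/b)+\sum_{\mathcal F^c}f_2(v_j/b)$, where
$$f_1(y)=(\lambda+\delta)y^2-\tfrac A4(|y|-1-\delta)_+^2,\qquad f_2(y)=C_A\min(y^2,1).$$
As $A\to\infty$ and then $\delta\to0$,
$$\mathcal I(f_1)\to2\int_0^1\frac{e^{\lambda y^2}-1}{y^2}dy-2\le2(e^\lambda-2)<-2\mu.$$
Fix $A,\delta$ with $\mathcal I(f_1)<-2\mu$. Then (6) and $|\mathcal F^c|=o(d)$ prove (14).

**Step 2: a lower bound.** Fix $t$ with $\kappa\le4s$, so that $a\le2be^{-L}$. We construct an event $E_t$ of probability at least $1-L^{-11}$ such that, on $G\cap E_t$,
$$\int_{\mathcal C_z}e^{\ell(\Delta)}d\pi_t\ge a^kV(z)\,e^{\ell(u)-\kappa-o(s)}\qquad\text{for all }z\in\mathcal Z_1.\tag{15}$$

Put
$$\tilde Z_j=Z_j1_{\{j\in\mathcal F,\ |Z_j|\le b-1\}},\quad g_j(x)=e^{x\tilde Z_j-x^2/2}h_t(x),\quad m_j=\int g_j,\quad\nu_j=ae^{\tilde Z_j^2/2}.$$
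Then $\nu_j\le e^{-\sqrt L}$. Symmetry of $h_t$ and (5) give
$$|m_j-1|\le Cb\nu_j,\qquad\Big|\int xg_j\Big|\le Cb\nu_j,\qquad\int x^2g_j\le C\nu_j.\tag{16}$$
For the first bound, $|\cosh(x\tilde Z_j)e^{-x^2/2}-1|$ is at most $Cb^2x^2$ when $|x|\le1/b$, and at most $e^{\tilde Z_j^2/2}$ otherwise. For the second, use $|\sinh y|\le|y|\cosh y$.

Next we bound the mean of $m_j$. Let $j\in\mathcal F$ and $|x|\le b':=b-L^{1/4}$. By (13) and $\cosh y-1\le y^2e^{|y|}$,
$$1-e^{-x^2/2}\,\mathbb E\cosh(x\tilde Z_j)\le x^2e^{-x^2/2}\,\mathbb E\big[Z_j^2e^{|xZ_j|};|Z_j|>b-1\big]\le4x^2b^2e^{-(b-1-|x|)^2/2}.$$
The last step uses (13) at $\pm(b-1)$ and the fact that $y^2e^{-(b-1-|x|)y}$ decreases for $y\ge b-1$. Integrating against $h_t$ gives
$$1-\mathbb Em_j\le2a/b'+8ab^3e^{-\sqrt L/3}=(1+o(1))\,2a/b.$$

Since $e^{\tilde Z_j^2/2}\le1+C\int_{-b}^be^{xZ_j-x^2/2}dx$, (13) gives $\mathbb E\nu_j\le Cab$ and $\mathbb E\nu_j\nu_{j'}\le Ca^2b^2$ for distinct $j,j'\in\mathcal F$. For $j\notin\mathcal F$, both $\nu_j=a$ and $m_j$ are deterministic, and $\sum_{\mathcal F^c}|\log m_j|=o(s)$. Using $\log m_j\ge m_j-1-(m_j-1)^2$ and (16), we conclude that
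$$\mathbb E\sum_j\nu_j\le CsL,\qquad\mathbb E\sum_j\log m_j\ge-\kappa-o(s).$$
Only pairs sharing a node contribute covariances. So both sums have variance at most
$$Cb^2\big(dab\,e^{-\sqrt L}+p^3a^2b^2\big)\le Cs^2L^3e^{-\sqrt L}.$$
Let $E_t$ be the event that both sums are within $s/L$ of their means. Chebyshev's inequality gives $\mathbb P(E_t^c)\le L^{-11}$.

Work on $E_t$ and fix $z\in\mathcal Z_1$. By (16), $\sum_{j\in T}|\log m_j|=o(s)$. Let $\rho$ be the product of the densities $g_j/m_j$ over $j\notin T$. Then
$$\int e^{\ell(u+\xi)}\pi_t(d\xi)=e^{\ell(u)}\prod_{j\notin T}m_j\int e^{\langle Z-\tilde Z,\xi\rangle+|\xi|^2/2-\Phi(u+\xi)+\Phi(u)}\rho(d\xi).$$
Under $\rho$, the variable $\langle Z-\tilde Z,\xi\rangle$ is symmetric, because it involves only coordinates with $\tilde Z_j=0$. By (16),
$$\int|\xi|^2d\rho\le CsL,\qquad\int|\xi_{\mathcal F^c}|^2d\rho=o(s/L),\qquad\int(u^\top H\xi)^2d\rho\le Cs^2L^3e^{-\sqrt L}.$$
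Hence, on a set of $\rho$-probability at least $1/4$,
$$\langle Z-\tilde Z,\xi\rangle\ge0,\qquad|\xi|^2\le CsL,\qquad|\xi_{\mathcal F^c}|^2+|u^\top H\xi|\le s/L.$$
On this set, (2) and $sL^3=o(n)$ give
$$\Phi(u+\xi)-\Phi(u)=\tfrac12|\xi|^2+O\{s/L+(sL)^{3/2}/\sqrt n\}=\tfrac12|\xi|^2+o(s).$$
Restrict the integral to this set, and use (9) and Lemma 3(ii) for the coordinates in $T$. This gives (15) up to a factor $1/4$. Such a factor is harmless in Step 3, and we understand (15) to include it.

**Step 3: integrating over the global scale.** By Fubini's theorem and Markov's inequality, there is an event $G_3$ of probability at least $1-4L^{-10}$ with the following property: the set of $\kappa\in(0,4s]$ for which $E_t$ fails has Lebesgue measure at most $s/L$. Work on $G'=G\cap G_2\cap G_3$.

On $\{t\le\bar t\}$, the prior density of $\kappa$ is of order $c_n=b/(d\sqrt n)$. With $0^0=1$, put
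$$\mathcal A=c_n\sum_{z\in\mathcal Z_1}V(z)\,e^{\ell(u)}\Big(\frac{bk}{2ed}\Big)^k.$$
Integrate (15) over those $\kappa\in[k,k+1+s/L]$ for which $E_t$ holds. This set has measure at least one. Summing over cells gives $\mathcal N\ge ce^{-o(s)}\mathcal A$.

On $\mathcal G_1$, the error in (11) is at most $C\sqrt{sL/n}\,(sL+|\xi|^2)+O(s/L)=o(s+q(\xi)/L)$. By (9), an integral over $\xi$ can be compared with $W_t$ by adjoining coordinates in $(-\eta,\eta)^T$, at the cost of a factor $e^{O(s/L)}$. Therefore, for a suitable $\lambda_n\to\lambda$,
$$\int_{\mathcal G_1}e^{\ell(\Delta)+\lambda(q(\xi)/L-k)}d\Pi\le Cc_ne^{o(s)}\sum_{z\in\mathcal Z_1}V(z)e^{\ell(u)}\int_{t\le\bar t}\Big(\frac{b\kappa}{2d}\Big)^ke^{-\lambda k}W_t\,d\kappa.$$
Let $\mu'=\mu-\lambda^2$. Then $\kappa^k\le\{k/(e\mu')\}^ke^{\mu'\kappa}$ and $(\mu'e^\lambda)^{-k}\le e^{C\lambda^2s}$. So the right side is at most
$$Ce^{C\lambda^2s+o(s)}\,\mathcal A\int_{t\le\bar t}e^{\mu'\kappa}W_t\,d\kappa.$$
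The random factor $\mathcal A$ cancels on dividing by $\mathcal N$. By (14),
$$\mathbb E\,1_{G'}\int_{\mathcal G_1}e^{\lambda(q(\xi)/L-k)}d\Pi_{n,1}\le C\lambda^{-2}e^{C\lambda^2s+o(s)}.$$
Now use $\lambda x_+\le\log(1+e^{\lambda x})$ and Jensen's inequality. The complement of $G'$ contributes at most $CL^{-10}R/L=o(s)$. ∎

### A.5 Proof of Theorems 1 and 2 and Corollary 3.1

**Upper bounds.** By (10), on $\mathcal G_1$,
$$\alpha q(\Delta)=F(z)+\alpha q(\xi)-kL+O(s/L)\le F_*+(\alpha q(\xi)-kL)_++o(sL).$$
If $\alpha<1$, then $q(\xi)=o(sL)$ on $\mathcal G_1$. If $\alpha=1$ and $s\to\infty$, apply Lemma 5, letting $n\to\infty$ and then $\lambda\to0$. In both cases,
$$\mathbb E\int_{\mathcal G_1}\big(\alpha q(\Delta)-F_*\big)_+\,d\Pi_{n,\alpha}=o(sL).\tag{17}$$
For $\alpha=1$ and general $s$, the choice $\lambda=1/4$ gives $O(sL)$ instead.

Take $\Omega_*=\Omega_0$. Then $F_*\le(1+o(1))n\varepsilon_n$ by (12). So (3), (17) and Lemma 4 give
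$$\mathbb E\int\big(D_\beta-\beta\varepsilon_n/\alpha\big)_+\,d\Pi_{n,\alpha}=o(\varepsilon_n).$$
The sequence of truths was arbitrary, so this holds uniformly over the class. It gives the upper bounds in Theorem 1 and, by Markov's inequality, those in Theorem 2.

The same argument applies to $\mathcal K(P_{\Omega_0},P_\Omega)$ and to $\|\Omega-\Omega_0\|_F^2\le4\varepsilon_0^2q(\Delta)/n$. Both are convex in $\Omega$, which gives the upper bounds in Corollary 3.1.

**Lower bounds.** Fix $\epsilon\in(0,1)$. Let $\theta_0=\theta_*=b_01_S$, where $|S|=s$ and $\alpha b_0^2=2(1-\epsilon)L$. Then $\|\Omega_0-I\|_F\to0$, so $\Omega_0\in\mathcal S(s,\varepsilon_0)$ and $q(v)\sim|v|^2/2$.

Since $|\theta_0|^2\le R$, we have $0\in\mathcal Z$, and so $F_*\le(1-\epsilon+o(1))sL$. Every skeleton satisfies $|u|^2\ge(s-k)_+b_0^2$, and hence
$$F(z)\ge(1-\epsilon)sL+\epsilon kL-o(sL).$$
Thus $k=o(s)$ on $\mathcal G_1$, and (10) gives $\alpha q(\Delta)\ge(1-\epsilon-o(1))sL$ there. By (3) and Lemma 4, taking $\epsilon$ small proves the lower bounds in Theorems 1 and 2.

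For the posterior mean, note that $|\theta_S|_1\le s\eta+kb_0+\sqrt k\,|u|=o(sb_0)$ on $\mathcal G_1$. Elsewhere, $|\theta_S|_1\le sb_0+\sqrt s\,|\Delta|$. Lemma 4 therefore gives $\mathbb E|\hat\theta_S|_1=o(sb_0)$, so that $|\hat\theta-\theta_0|^2\ge(1-o_{\mathbb P}(1))sb_0^2$.

Since $\varphi(x)\ge(\frac12-o(1))\min(x^2,2sb_0^2/n)$, every positive definite $\tilde\Omega$ with rescaled off-diagonal entries $\tilde\theta$ satisfies
$$n\,\mathcal K(P_{\Omega_0},P_{\tilde\Omega})\ge\big(\tfrac12-o(1)\big)\min\big(|\tilde\theta-\theta_0|^2,\ sb_0^2\big).\tag{18}$$
Applying this to $\hat\Omega$ and letting $\epsilon\to0$ completes the proof. ∎

### A.6 Proof of Proposition 3.1

We use the independent-blocks argument for sparse means. Fix $\epsilon\in(0,1)$ and let $b_0^2=2(1-\epsilon)L$. Choose $s$ disjoint blocks of $\lfloor e^L\rfloor$ coordinates. Independently in each block, give one uniformly chosen coordinate of $\theta_0$ the value $b_0$. The resulting matrices lie in $\mathcal S(s,\varepsilon_0)$ and satisfy (18).

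Fix a block and condition on the others. Let $Q_j$ be the law of the data when coordinate $j$ is chosen, and $Q_\varnothing$ the law when the block is zero. Let $A_j$ be the event that the restriction of $\tilde\theta$ to the block is within $(1-\epsilon)b_0$ of $b_01_{\{j\}}$.

On $A_j$, this restriction has norm at most $2b_0$ and $\tilde\theta_j\ge\epsilon b_0$. Thus $\sum_j1_{A_j}\le4/\epsilon^2$. Hölder's inequality with exponent $1+\epsilon$, together with the identity in (1) and with (3), gives
$$Q_j(A_j)\le\big\{e^{(1-\epsilon^2+o(1))L}\,Q_\varnothing(A_j)\big\}^{\epsilon/(1+\epsilon)}.$$
By concavity, the average of $Q_j(A_j)$ over the block tends to zero.

So the expected number of blocks with squared error above $(1-\epsilon)^2b_0^2$ is $(1-o(1))s$. By (18), the Bayes risk is at least $\{(1-\epsilon)^3-o(1)\}sL/n$. Let $\epsilon\to0$. ∎

### A.7 Proof of Theorem 3

The function $x\log(p^2/x)$ increases on $[1,n]$ and is at least $n\log p$ at $x=n$. Let $s'$ be the least positive integer with $s'\log(p^2/s')\ge nr_n$. Then $s\le s'\le n$ and $s'\log(p^2/s')\le2nr_n$. In particular, $s'$ satisfies Assumption 3. Put $L'=\log(d/s')$.

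Choose $\Omega_*\in\mathcal S(s)$ attaining the infimum in $r_n$ up to $o(r_n)$. By (3), $|\theta_*-\theta_0|^2\le Cs'L'$. Thus the setting of Section A.1 holds with $s'$ in place of $s$. By (12) and (3),
$$F_*\le\alpha q(\theta_*-\theta_0)+sL'+o(nr_n)\le(1+o(1))\,nr_n.$$
The theorem now follows from (17), (3) and Lemma 4. ∎
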